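# Identifying Random Attack Relations from Gradual Semantics: An All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a gradual semantics, the attacks and initial weights of an argumentation framework determine an acceptability degree for every argument. We ask when the weights and degrees determine the attacks. Take $n$ arguments with any initial weights in $[c,1]$, where $c>0$ is fixed, and draw the attack relation uniformly at random. For the weighted h-categoriser and card-based semantics, we prove an all-or-nothing threshold at $n$ bits per degree. For fixed $\beta>1$, with probability tending to one, the first $\beta n$ bits of each degree single out the attack relation among all $2^{n^2}$ possibilities. For fixed $\beta<1$, any rule that sees only these bits classifies at most a fraction $1/2+o(1)$ of the ordered pairs correctly, again with probability tending to one. The weights need not be generic and may all equal 1. For the weighted max-based semantics, even exact degrees give accuracy at most $1/2+o(1)$. These results concern information and do not provide an efficient recovery algorithm.

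## 1 Introduction

Abstract argumentation represents a debate as a directed graph whose vertices are arguments and whose edges are attacks [5]. Gradual semantics assign a numerical acceptability degree to each vertex. An early example is the h-categoriser of Besnard and Hunter [2]. Its weighted version, like the weighted card-based and max-based semantics, also takes account of an initial weight for each argument [1].

Several authors have run this computation backwards. Oren et al. [12] look for initial weights that produce a given ranking. Oren and Yun [11] look for attacks that produce given degrees from given weights. They show that deciding whether such attacks exist is NP-complete for the h-categoriser and card-based semantics, and polynomial for the max-based semantics. They also describe how one solution can be turned into another.

One motivation for attack inference is opponent modelling. In that setting a solution is known to exist, because the degrees came from the opponent's framework. What matters is whether a solution that we find is the relation that the opponent holds. We therefore ask: *do the degrees of a typical framework determine its attacks, and how precisely must they be observed?*

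We answer both questions for uniformly random attack relations and weights bounded away from zero. Under the h-categoriser and card-based semantics, slightly more than $n$ bits per degree determine almost every relation. With slightly fewer, no rule is asymptotically more accurate than tossing a coin for each pair of arguments. Under the max-based semantics, this negative conclusion holds at every precision.

The difficulty is that inference amounts to solving subset-sum instances whose numbers depend on the unknown attacks. When all weights equal 1, there is no independent randomness to rule out coincidences between subset sums. We instead show that a coincidence at one argument can be used to reconstruct the attackers of another, up to the second argument's own ambiguity. Counting such reconstructions forces the average ambiguity to decrease at an essentially optimal rate as precision increases.

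Section 2 fixes notation. Section 3 states the main theorem and reduces it to a property that we call rigidity. Section 4 treats the three semantics in turn. Section 5 discusses limitations and related work, and Section 6 concludes.

## 2 Background

**Definition 1.** A *weighted argumentation framework* consists of a finite set of arguments, an attack relation on that set, and an initial weight in $[0,1]$ for each argument.

Our arguments are $1,\dots,n$. We fix $c\in(0,1]$ and assume throughout that the weight vector $w$ lies in $[c,1]^n$. An attack relation is a matrix $A\in\{0,1\}^{n\times n}$, with $A_{ij}=1$ when $j$ attacks $i$. As in [11], self-attacks are allowed. Row $i$ is denoted by $a_i$, and its number of ones by $d_i=|a_i|$.

**Definition 2.** The *weighted h-categoriser*, *card-based* and *max-based* semantics, written $\sigma_{HC}$, $\sigma_{CB}$ and $\sigma_{MB}$, start from $x=w$ and iterate the respective equations

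$$x_i=\frac{w_i}{1+a_i\cdot x},\qquad x_i=\frac{w_i}{1+d_i+(a_i\cdot x)/d_i},\qquad x_i=\frac{w_i}{1+\max_{j:A_{ij}=1}x_j}.$$

If $d_i=0$, then $x_i=w_i$ in each case. The limit is the vector of *acceptability degrees*.

The limits exist [1], satisfy these equations, and lie in $[c/(n+2),1]^n$. Once the semantics $\sigma$ is specified, we write $x=\sigma(A)$ and $x'=\sigma(A')$.

**Example 1.** Let $w=(0.2,0.3,0.5,0.9)$, with the first three arguments unattacked. Under $\sigma_{HC}$, argument 4 has degree $0.6$ whether its attackers are $\{1,2\}$ or $\{3\}$. Under all three semantics, one attacker can be replaced by a non-attacker of equal degree. Thus even exact degrees do not always determine the attacks.

Asymptotic statements are for $n\to\infty$ and are uniform in $w$. Implied constants may depend on $c$ and on other parameters declared to be fixed. We put $\ell=\ln n$, and $\tilde O(f)$ means $O(f\ell^{C})$ for some constant $C$. An event has *overwhelming probability* if it fails with probability $n^{-\omega(1)}$. Unmarked norms are Euclidean or operator norms, $\mathbf 1$ is the all-ones vector, and $\circ$ is the coordinatewise product. We also put $E=A-\frac12\mathbf 1\mathbf 1^{\mathsf T}$.

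Besides the inequalities of Hoeffding, Chernoff and Paley–Zygmund, we use two standard facts.

* **(F1)** For uniformly random $A$, we have $\|E\|=O(\sqrt n)$ with overwhelming probability [15, Theorem 4.4.5].
* **(F2)** If $u\ne0$ has coordinates $O(1)$ and $b$ is a uniformly random 0/1 vector, then $b\cdot u$ lies in any given unit interval with probability $O(1/\|u\|)$. This follows from the Berry–Esseen theorem.

## 3 Identifiability of Attacks

For $\beta>0$, the *$\beta$-observation* of $A$ is the vector $\sigma(A)$ with each coordinate rounded down to $\lceil\beta n\rceil$ binary places. An *inference rule* is any function from observations to attack relations. It may depend on $n$, $w$, $\beta$ and $\sigma$, and its running time is unrestricted.

**Problem 1.** *Fix the weights and draw $A$ uniformly from $\{0,1\}^{n\times n}$. How much of $A$ can an inference rule recover from its $\beta$-observation?*

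**Theorem 1.** *Fix $c\in(0,1]$ and $\beta>0$. Let $w\in[c,1]^n$ and let $A$ be uniformly random. Let $(\sigma,r)$ be either $(\sigma_{HC},3/2)$ or $(\sigma_{CB},3)$.*

*(a) If $\beta>1$, then with probability $1-\tilde O(n^{r/\beta-r}+n^{1-r})$, every attack relation $A'\ne A$ satisfies*
$$\|\sigma(A')-\sigma(A)\|_\infty>2^{-\beta n}.$$
*In that event no other relation has the same $\beta$-observation as $A$.*

*(b) If $\beta<1$ and $\alpha\in(0,1/2]$ is fixed, then the probability that an inference rule recovers at least $(1/2+\alpha)n^2$ entries of $A$ correctly is $o(1)$, uniformly over all rules.*

For the rest of this section, $\sigma$ is $\sigma_{HC}$ or $\sigma_{CB}$. We first describe the sets of attackers that approximately fit a single argument.

**Definition 3.** A vector $b\in\{0,1\}^n$ is an *$\varepsilon$-candidate* for argument $i$ if $|(b-a_i)\cdot x|\le\varepsilon$ and, in the case of $\sigma_{CB}$, also $|b|=d_i$. We write $F_i(A,\varepsilon)$ for the set of these vectors, and put
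$$S(\varepsilon)=\frac1n\sum_i|F_i(A,\varepsilon)|.$$

The true row $a_i$ is always a candidate, so $1\le S(\varepsilon)\le2^n$.

**Proposition 1.** *For large $n$, if $\|x'-x\|_\infty\le\eta\le n^{-4}$, then $a_i'\in F_i(A,n^4\eta)$ for every $i$.*

*Proof.* We have $|w_i/x_i'-w_i/x_i|=O(n^2\eta)$. The mean degree of a nonempty set of attackers lies in $[c/(n+2),1]$. Hence, under $\sigma_{CB}$,
$$d_i'\ne d_i\quad\Longrightarrow\quad|w_i/x_i'-w_i/x_i|\ge c/(n+2),\tag{1}$$
which forces $d_i'=d_i$. Under either semantics, the defining equation now gives $|a_i'\cdot x'-a_i\cdot x|=O(n^3\eta)$. Finally, $|a_i'\cdot(x'-x)|\le n\eta$. ∎

A false candidate $b$ gives an approximate linear relation $v\cdot x\approx0$, where $v=b-a_i$. The next definition says that this relation constrains the attackers of argument $k$. Put $\varepsilon_0=n^{-5}$.

**Definition 4.** Let $\mathcal G$ be a set of attack relations and let $L\ge1$. Write $A\sim_kA'$ if $A,A'\in\mathcal G$ and they agree outside row $k$. An argument $k$ is a *pivot* of $v\in\{-1,0,1\}^n$ at $A\in\mathcal G$ if, for all $A'\sim_kA$ and all $\varepsilon\le\varepsilon_0$,
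$$|v\cdot x|\le\varepsilon\ \text{ and }\ |v\cdot x'|\le\varepsilon\quad\Longrightarrow\quad a_k'\in F_k(A,L\varepsilon).$$

Call $v$ *$\lambda$-balanced* if its number of nonzero entries is within $\lambda n$ of $n/2$. *Balanced* means $\frac16$-balanced.

**Definition 5.** The semantics is *rigid with exponent $r$* if, for all large $n$ and all $w\in[c,1]^n$, there are a set $\mathcal G$ of overwhelming probability, a number $L=\Theta(n^r)$, and sets $K(A,i,b)$ with the following properties.

* **(R1)** For $A\in\mathcal G$ and $b\in F_i(A,\varepsilon_0)\setminus\{a_i\}$, the set $K(A,i,b)$ is a nonempty set of pivots of $b-a_i$ at $A$, and does not contain $i$. If $b-a_i$ is balanced, it has at least $n/4$ elements.
* **(R2)** Fix $i\ne k$ and all rows other than row $k$. At most $\tilde O(2^n/L)$ vectors $b$ with $b-a_i$ balanced satisfy both $b\in F_i(A,\varepsilon_0)$ and $k\in K(A,i,b)$ for some completion $A\in\mathcal G$ of these rows.

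Under a rigid semantics, dividing the tolerance by $L$ divides the number of false candidates by nearly $L$.

**Proposition 2.** *Suppose that $\sigma$ is rigid, and fix $\lambda\in(0,1/6]$. Let $U(\varepsilon)$ count the pairs $(i,b)$ such that $b\in F_i(A,\varepsilon)\setminus\{a_i\}$ and $b-a_i$ is not $\lambda$-balanced. For each $\varepsilon\le\varepsilon_0$ there are nonnegative random variables $\rho(\varepsilon)$ and $\rho'(\varepsilon)$ with*
$$\mathbb E\rho(\varepsilon)=\tilde O(1/L),\qquad\mathbb E\rho'(\varepsilon)\le2n^3e^{-2\lambda^2n},$$
*uniformly in $\varepsilon$, such that on $\mathcal G$,*
$$S(\varepsilon)\le1+\rho(\varepsilon)S(L\varepsilon),\qquad U(\varepsilon)\le\rho'(\varepsilon)S(L\varepsilon).$$

*Proof.* For $i\ne k$ and $b\in\{0,1\}^n$, define
$$Z_{ikb}=\frac1{|F_k(A,L\varepsilon)|}$$
if $A\in\mathcal G$, $b\in F_i(A,\varepsilon)\setminus\{a_i\}$ and $k\in K(A,i,b)$. Otherwise put $Z_{ikb}=0$.

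Condition on all rows except row $k$, which fixes $v=b-a_i$. Let $T$ be the set of choices of row $k$ for which $Z_{ikb}\ne0$. Each such choice gives a matrix in $\mathcal G$ with $|v\cdot x|\le\varepsilon$, at which $k$ is a pivot of $v$. Consequently, whenever $a_k\in T$, we have $T\subseteq F_k(A,L\varepsilon)$ and so $Z_{ikb}\le1/|T|$. The conditional expectation of $Z_{ikb}$ is therefore at most $2^{-n}$, and is zero if $T$ is empty.

Let $X$ be the sum of $Z_{ikb}$ over the triples for which $b-a_i$ is $\lambda$-balanced, and let $Y$ be the sum over the other triples. Property (R2) gives $\mathbb EX=\tilde O(n^2/L)$. By Hoeffding's inequality, $b-a_i$ fails to be $\lambda$-balanced for at most a fraction $2e^{-2\lambda^2n}$ of all $b$. Thus $\mathbb EY\le2n^2e^{-2\lambda^2n}$.

Now let $A\in\mathcal G$ and write $S=S(L\varepsilon)$. All the sets $F_k(A,L\varepsilon)$ have size at most $nS$, and at most $n/8$ of them have size greater than $8S$. Consider a pair $(i,b)$ with $b\in F_i(A,\varepsilon)\setminus\{a_i\}$. If $b-a_i$ is $\lambda$-balanced, then by (R1) the pair contributes at least $(n/8)/(8S)$ to $X$. Otherwise it contributes at least $1/(nS)$ to $Y$. We may therefore take $\rho=64X/n^2+Y$ and $\rho'=nY$. ∎

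**Proposition 3.** *If $\sigma$ is rigid with exponent $r>1$, then both conclusions of Theorem 1 hold with this $r$.*

*Proof.* Put $\varepsilon=n^42^{-\beta n}$ and $\varepsilon_m=\varepsilon_0L^{-m}$. Let $M$ be the largest integer with $\varepsilon_{M+1}\ge\varepsilon$. Then
$$M\log_2L=\beta n+O(\ell),\qquad M=\Theta(n/\ell).$$
Apply Proposition 2, with $\lambda=1/6$ for part (a) and $\lambda=\alpha^2/4$ for part (b). Choose $p=\ell^C/L$ to bound all the expectations $\mathbb E\rho(\varepsilon_m)$. Let $\bar\rho$ be the mean of $\rho(\varepsilon_1),\dots,\rho(\varepsilon_M)$.

Let $A\in\mathcal G$. If $S(\varepsilon_M)>2$, then for $1\le m\le M$ we have $S(\varepsilon_m)>2$, and hence $S(\varepsilon_m)\le2\rho(\varepsilon_m)S(\varepsilon_{m-1})$. Multiplying these inequalities and comparing geometric and arithmetic means gives
$$S(\varepsilon_M)\le\max\{2,\ 2^n(2\bar\rho)^M\}.\tag{2}$$

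*(a)* By Markov's inequality, the right side of (2) exceeds 2 with probability at most $2p\,2^{n/M}=\tilde O(L^{1/\beta-1})$. Likewise, $\rho(\varepsilon_{M+1})\ge1/(2n)$ with probability at most $2np$. If $A\in\mathcal G$ and neither event occurs, then $S(\varepsilon)\le S(\varepsilon_{M+1})<1+1/n$. Thus $F_i(A,\varepsilon)=\{a_i\}$ for every $i$, and Proposition 1 gives the conclusion.

*(b)* Call $A$ *typical* if $A\in\mathcal G$, $\bar\rho\le\ell p$ and $\rho'(\varepsilon_{M+1})\le e^{-\lambda^2n}$. By Markov's inequality, this has probability $1-o(1)$. Put
$$H=n\max\{2,\ 2^n(2\ell p)^M\}=2^{(1-\beta)n+o(n)}.$$
By (2) and Proposition 2, a typical $A$ satisfies $|F_i(A,\varepsilon)|\le H$ for all $i$, and $U(\varepsilon)\le e^{-\lambda^2n}H$.

Fix an observation, and let $\hat A$ be the rule's answer. Let $\mathcal R_i$ be the set of $i$-th rows of typical matrices with this observation. Proposition 1 gives $\mathcal R_i\subseteq F_i(A,\varepsilon)$ for each such matrix $A$, so $|\mathcal R_i|\le H$. Let $\mathcal R_i^+$ consist of the members of $\mathcal R_i$ that agree with $\hat a_i$ in at least $(1+\alpha)n/2$ positions.

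Suppose that $\mathcal R_i^+$ is nonempty, and represent rows as unit vectors with entries $\pm1/\sqrt n$. The mean of $\mathcal R_i^+$ has inner product at least $\alpha$ with $\hat a_i$, so its squared norm is at least $\alpha^2$. Some $b\in\mathcal R_i^+$ therefore has average inner product at least $\alpha^2$ with the members of $\mathcal R_i^+$. At least a fraction $\alpha^2/2$ of these inner products exceed $\alpha^2/2$, and the corresponding rows are at Hamming distance less than $(1/2-\lambda)n$ from $b$.

Choose a typical matrix with this observation whose $i$-th row is $b$. Each of these nearby rows either equals $b$ or is counted in $U(\varepsilon)$ for that matrix. Since $H$ is exponentially large, there is a constant $\gamma>0$ such that
$$|\mathcal R_i^+|\le\frac2{\alpha^2}\bigl(1+e^{-\lambda^2n}H\bigr)\le2^{-\gamma n}H.$$

If a typical matrix with this observation agrees with $\hat A$ in at least $(1/2+\alpha)n^2$ entries, then at least $\alpha n$ of its rows lie in the respective sets $\mathcal R_i^+$. There are at most $2^nH^n2^{-\alpha\gamma n^2}$ such matrices. There are at most $2^{\beta n^2+O(n)}$ observations. The rule thus succeeds on at most $2^{(1-\alpha\gamma)n^2+o(n^2)}$ typical matrices, which proves (b). ∎

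## 4 Analysing the Semantics

It remains to prove rigidity. Property (R2) requires subset sums of the degrees to be well spread at a polynomially small scale. The following estimate provides this for both semantics.

**Proposition 4.** *Fix $u\in[c,1]^n$. With overwhelming probability, $A$ has the following property. Let $|s|\le n^{2/3}$ and $n^{-7/2}\le\Delta\le n^{-5/4}$, and let $z$ be any vector within Euclidean distance $\Delta$ of*
$$y(s)=\Bigl(\frac{w_j}{s+a_j\cdot u}\Bigr)_{j=1}^n.$$
*Let $\mathcal B$ be either $\{0,1\}^n$ or the set of its vectors with a given number of ones, and put*
$$Q(\delta)=\sup_{T\in\mathbb R}\,2^{-n}\,|\{b\in\mathcal B:|b\cdot z-T|\le\delta\}|.$$
*Then $Q(\Delta/\sqrt n)\le O(\ell^2\sqrt n\,\Delta)\,Q(1/n)+n^{-\omega(1)}$, uniformly in all these choices and in $u$.*

*Proof.* Write $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer. The function $\Psi(z)=(\sum_j\|z_j\|_{\mathbb T}^2)^{1/2}$ is 1-Lipschitz.

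*Step 1: one row.* Fix $j$, $s$, $\varphi\in[0,1]$, and $\xi$ with $n\ell\le|\xi|\le n^4/\ell$. Put $\gamma=\min\{1,|\xi|n^{-3/2}\}$ and $I=[\frac14\mathbf 1\cdot u,\frac34\mathbf 1\cdot u]$. Let $f(t)=\xi w_j/(s+t)$ on $I$, and let $f=0$ elsewhere. On $I$, we have $|f^{(q)}|=\Theta(|\xi|n^{-q-1})$ for $q=1,2,3$. We claim that, for a constant $c_1>0$,
$$\Pr\bigl(\|f(a_j\cdot u)+\varphi\|_{\mathbb T}\ge c_1\gamma\bigr)\ge c_1.\tag{3}$$

Let $\kappa>0$ be a small constant, and put $\Lambda(q,m)=|\xi|n^{-q-1}m^{q/2}$. Choose the least $q\in\{1,2,3\}$ with $\Lambda(q,1)\le\kappa$, and then the greatest integer $m\le n/3$ with $\Lambda(q,m)\le\kappa$. We have $\Lambda(q,m)=\Omega(\kappa\gamma)$ in each of the possible cases.

* If $m<\lfloor n/3\rfloor$, maximality gives $\Lambda(q,m)\ge2^{-3/2}\kappa$.
* If $m=\lfloor n/3\rfloor$ and $q=1$, then $\Lambda(q,m)=\Theta(|\xi|n^{-3/2})$.
* If $m=\lfloor n/3\rfloor$ and $q\ge2$, minimality gives $|\xi|>\kappa n^q$, so $\Lambda(q,m)=\Omega(\kappa)$.

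Take $q$ disjoint blocks of $m$ coordinates. Sample the bits of each block twice, independently, and sample the remaining bits once. Choosing one version of each block gives $2^q$ vectors $a$, each uniformly distributed. Let $\delta_1,\dots,\delta_q$ be the differences between the two contributions of each block to $a\cdot u$.

These differences are independent and satisfy $c^2m/2\le\mathbb E\delta_i^2\le m/2$ and $\mathbb E\delta_i^4\le3(\mathbb E\delta_i^2)^2$. By the Paley–Zygmund and Markov inequalities, each satisfies $c\sqrt m/2\le|\delta_i|\le4\sqrt m$ with probability at least $1/24$. Also, all $2^q$ values $a\cdot u$ lie in $I$ with probability $1-o(1)$.

When all these events occur, the alternating sum of the $2^q$ values $f(a\cdot u)+\varphi$ equals $\pm\delta_1\cdots\delta_qf^{(q)}(t)$ for some $t\in I$. Its magnitude is $\Theta(\Lambda(q,m))$, with constants independent of $\kappa$. Choose $\kappa$ so that this magnitude is at most $1/2$. The alternating sum is then at distance $\Omega(\gamma)$ from the integers, and so is at least one of its terms. All the terms have the same distribution, which proves (3).

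*Step 2: all rows.* The rows are independent. By (3) and Chernoff's inequality, for fixed $s,\xi,\varphi$ we have
$$\Psi(\xi y(s)+\varphi\mathbf 1)=\Omega\bigl(\min\{\sqrt n,|\xi|/n\}\bigr)\tag{4}$$
except with probability $e^{-\Omega(n)}$. Here we have also discarded the exponentially unlikely event that some $a_j\cdot u$ lies outside $I$.

Take a union bound over a grid of mesh $n^{-5}$ in the three parameters. Each coordinate of $\xi y(s)+\varphi\mathbf 1$ is $O(n^2)$-Lipschitz in them. Hence, with overwhelming probability, (4) holds for all permitted parameters simultaneously. Assume this from now on.

*Step 3: Fourier inversion.* Put $R=n\ell$ and $R'=\sqrt n/(\ell\Delta)$, so that $R\le R'\le n^4/\ell$. For $R\le|\xi|\le R'$, we have $|\xi|\Delta=o(\min\{\sqrt n,|\xi|/n\})$. Thus (4) gives $\Psi(\xi z+\varphi\mathbf 1)=\Omega(\ell)$.

Let $\nu$ be the measure that places mass $2^{-n}$ at $b\cdot z$ for each $b\in\mathcal B$. The indicator of a constraint $|b|=d$ is $\int_0^1e^{2\pi\mathrm i\varphi(|b|-d)}\,d\varphi$. For either choice of $\mathcal B$, and for $R\le|\xi|\le R'$, it follows that
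$$|\hat\nu(\xi)|\le\sup_\varphi\prod_j|\cos\pi(\xi z_j+\varphi)|\le\sup_\varphi e^{-\Psi(\xi z+\varphi\mathbf 1)^2}=n^{-\omega(1)}.$$

Fix a Schwartz function $\psi\ge0$ with $\psi\ge1$ on $[-1,1]$ and with $\hat\psi$ supported in $[-1,1]$. Fix an even Schwartz function $\chi$ with $0\le\hat\chi\le1$ and with $\hat\chi=1$ on $[-1,1]$. By the rapid decay of $\chi$, the convolution $\nu_0=\nu*R\chi(R\,\cdot)$ is bounded in absolute value by $O(R\,Q(1/R))$. The Fourier transform of $\nu-\nu_0$ vanishes on $[-R,R]$. Therefore, for every $T$,
$$\int\psi(R'(t-T))\,d\nu(t)\le\frac{\|\psi\|_1\|\nu_0\|_\infty}{R'}+\|\hat\psi\|_1\sup_{R\le|\xi|\le R'}|\hat\nu(\xi)|.$$
This gives $Q(1/R')\le O(R/R')\,Q(1/R)+n^{-\omega(1)}$. The proposition follows because $Q$ is nondecreasing. ∎

### 4.1 The Weighted Max-based Semantics

This semantics has too few possible outputs to retain much information about the attacks.

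**Proposition 5.** *Let $A$ be uniformly random and let $\alpha>0$. Any rule given the exact vector $\sigma_{MB}(A)$ recovers at least $(1/2+\alpha)n^2$ entries of $A$ correctly with probability at most $(n+1)^ne^{-2\alpha^2n^2}$.*

*Proof.* Record one strongest attacker of each argument, or the fact that it is unattacked. Suppose that $A$ and $A'$ have the same record. The function $t\mapsto\ln(1+e^t)$ is $\frac12$-Lipschitz for $t\le0$, so
$$\max_i|\ln(x_i/x_i')|\le\tfrac12\max_i|\ln(x_i/x_i')|.$$
Hence $x=x'$. There are thus at most $(n+1)^n$ degree vectors, and the rule has at most that many answers. By Hoeffding's inequality, each fixed answer has the stated agreement with $A$ with probability at most $e^{-2\alpha^2n^2}$. ∎

### 4.2 The Weighted H-Categoriser Semantics

For a balanced relation $v$, we look for pivots among the arguments that do not occur in $v$. They influence $v\cdot x$ only through the arguments they attack. This influence is strong enough to make them pivots and weak enough to give (R2).

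**Proposition 6.** *The semantics $\sigma_{HC}$ is rigid with exponent $3/2$.*

*Proof.* Put $W=\mathbf 1\cdot w$ and $\tau=\sqrt{W/2}=\Theta(\sqrt n)$. For a small constant $\theta>0$, let $\mathcal G$ consist of the matrices with the following properties.

* **(H1)** The conclusions of (F1), and of Proposition 4 with $u=w$, hold.
* **(H2)** For all $i\ne j$, we have $|a_i\cdot w-W/2|\le\ell\sqrt n$ and $|\sum_lA_{il}(1-A_{jl})w_l-W/4|\le\ell\sqrt n$.
* **(H3)** For every balanced $v$, each interval of length $\theta\sqrt n$ contains at most $n/20$ coordinates of $E^{\mathsf T}(w\circ v)$.

Property (H2) has overwhelming probability by Hoeffding's inequality. For (H3), the coordinates lie in $[-n,n]$, so it suffices to check $O(n)$ fixed intervals of length $2\theta\sqrt n$. For fixed $v$ the coordinates are independent, and by (F2) each lies in a given such interval with probability at most $C\theta$. The total failure probability is at most $O(n)\,3^n2^n(C\theta)^{n/20}$, which is exponentially small for small $\theta$. Thus $\mathcal G$ has overwhelming probability. Let $A\in\mathcal G$.

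*Step 1: the size of the degrees.* Put $\eta=\ell/\sqrt n$. Let the largest ratio $x_l/w_l$ be $m_+$, attained at $i$, and let the smallest be $m_-$, attained at $j$. Since $1/m_+=1+a_i\cdot x\ge m_-\,a_i\cdot w$, we have $1/(m_+m_-)\ge(1-O(\eta))W/2$. On the other hand, (H2) gives
$$\frac{m_+-m_-}{m_+m_-}=(a_j-a_i)\cdot x\le(m_+-m_-)\frac W4+O(\eta Wm_+).$$
Together these imply $m_+-m_-=O(\eta m_+)$. The equation for argument $i$ now reads $1=m_++(1+O(\eta))m_+^2\tau^2$. Hence $m_+=O(1/\tau)$ and $m_+\tau=1+O(\eta)$. Therefore
$$x_l=w_l/\tau+O(\ell/n)\quad\text{for every }l.\tag{5}$$

*Step 2: subset sums.* Put $e=x-w/\tau$ and $z=x/\tau$. Then
$$w_j/z_j=s+a_j\cdot w+\tau(Ee)_j,\qquad s=\tau(1+\tfrac12\mathbf 1\cdot e)=O(\ell\sqrt n).$$
Both $w_j/z_j$ and $s+a_j\cdot w$ are $\Theta(n)$, and $\|\tau Ee\|=O(\ell\sqrt n)$. So $\|z-y(s)\|=O(\ell n^{-3/2})$.

Apply Proposition 4 with $\Delta=\ell^2n^{-3/2}$ and $\mathcal B=\{0,1\}^n$. Fact (F2) gives $Q(1/n)=O(n^{-1/2})$, so $Q(n^{-2})=\tilde O(n^{-3/2})$. After rescaling by $\tau$, every interval $J$ of length $\tilde O(n^{-3/2})$ satisfies
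$$|\{b\in\{0,1\}^n:b\cdot x\in J\}|=\tilde O(2^nn^{-3/2}).\tag{6}$$

*Step 3: a linear estimate.* Let $D$ be diagonal with nonnegative entries of size $O(1/n)$, and let $B$ be $A$ or $A^{\mathsf T}$. We claim that
$$g+DBg=f\quad\Longrightarrow\quad\|g\|=O(\|f\|),\qquad|\mathbf 1\cdot g|\le|\mathbf 1\cdot f|+O(\|f\|).\tag{7}$$
By (H1), $g$ differs from $f-\frac12(\mathbf 1\cdot g)D\mathbf 1$ by a vector of norm $O(\|g\|/\sqrt n)$. Summing coordinates and using $\mathbf 1\cdot D\mathbf 1\ge0$ gives $|\mathbf 1\cdot g|\le|\mathbf 1\cdot f|+O(\|g\|)$. Substituting back, with $\|D\mathbf 1\|=O(n^{-1/2})$, gives $\|g\|=O(\|f\|)+O(\|g\|/\sqrt n)$. This proves (7). In particular, $g+DBg=f$ has a unique solution for every $f$.

*Step 4: changing one row.* Let $A'\sim_kA$ and $h=x'-x$. By (5), $|h_k|=O(\ell/n)$. For $j\ne k$, subtracting the two equations for argument $j$ gives
$$(Ah)_j=-\frac{w_jh_j}{x_jx_j'}.\tag{8}$$
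Let $h^-$ be $h$ with its $k$-th coordinate set to zero. Let $D'$ be diagonal, with $D'_{jj}=x_jx_j'/w_j$ for $j\ne k$ and $D'_{kk}=0$. By (8), the $j$-th coordinate of $h^-+D'Ah^-$ is $-D'_{jj}A_{jk}h_k$. Thus (7) yields
$$\|h^-\|=O(|h_k|/\sqrt n),\qquad\|h\|_1=O(|h_k|).\tag{9}$$
The two equations for argument $k$ then give
$$|(a_k'-a_k)\cdot x|=|w_k/x_k'-w_k/x_k-a_k'\cdot h|=O(n|h_k|).\tag{10}$$

*Step 5: the effect on a linear relation.* Let $b\in F_i(A,\varepsilon_0)\setminus\{a_i\}$ and $v=b-a_i$. Put $D=\operatorname{diag}(x_j^2/w_j)$, and define $g$ and $t$ by
$$g+DA^{\mathsf T}g=Dv,\qquad t=D^{-1}g=v-A^{\mathsf T}g.$$
These vectors depend on $A$ and $v$, but not on $k$ or $A'$. By (5),
$$\mathbf 1\cdot Dv=(v\cdot x)/\tau+O(\ell n^{-3/2}\|v\|_1)=O(\ell\|v\|/n).$$
Hence (7) gives $\|g\|=O(\|v\|/n)$ and $|\mathbf 1\cdot g|=O(\ell\|v\|/n)$. With (H1), we obtain
$$\|g\|=O(n^{-1/2}),\qquad\|A^{\mathsf T}g\|=O(\ell\|v\|/\sqrt n).\tag{11}$$

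For $h$ as in Step 4, we have $v\cdot h=g\cdot(D^{-1}h+Ah)$. Using (8), this becomes
$$v\cdot h=t_kh_k+D_{kk}t_k(Ah)_k+\sum_{j\ne k}\frac{g_jw_jh_j^2}{x_j^2x_j'}.$$
By (9), the middle term is $O(|t_kh_k|/n)$. By (5), (9) and (11), the final sum is $O(n^{-1/2}\cdot n^{3/2}\cdot h_k^2/n)=O(h_k^2)$. Since $|h_k|=O(\ell/n)$,
$$|t_k|\ge\frac\theta{2\sqrt n}\quad\Longrightarrow\quad v\cdot h=(1+o(1))\,t_kh_k.\tag{12}$$
For such a $k$, the inequalities $|v\cdot x|,|v\cdot x'|\le\varepsilon$ imply $|h_k|=O(\sqrt n\,\varepsilon)$. By (10), $k$ is a pivot of $v$ once $L$ is a sufficiently large constant multiple of $n^{3/2}$.

*Step 6: property (R1).* Suppose first that $v$ is not balanced, and put $K(A,i,b)=\{k\ne i:|t_k|\ge1/2\}$. Every degree exceeds $\varepsilon_0$, so $v$ has at least two nonzero entries. Thus at least $\|v\|^2/2$ indices $k\ne i$ have $v_k\ne0$. By (11), one of them has $|(A^{\mathsf T}g)_k|=O(\ell/\sqrt n)$, and it belongs to $K(A,i,b)$.

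If $v$ is balanced, put
$$K(A,i,b)=\Bigl\{k\ne i:\ \frac\theta{2\sqrt n}\le|t_k|\le\frac{\ell^2}{\sqrt n}\Bigr\}.$$
At least $n/3$ indices have $v_k=0$, and for these $t_k=-(A^{\mathsf T}g)_k$. By (11), the upper bound fails at only $O(n/\ell^2)$ of them.

For the lower bound, (5) and (11) show that $g=Dv-DA^{\mathsf T}g$ is within distance $O(\ell/n)$ of $\tau^{-2}(w\circ v)$. Consequently
$$A^{\mathsf T}g=\tfrac12(\mathbf 1\cdot g)\mathbf 1+\tau^{-2}E^{\mathsf T}(w\circ v)+e',\qquad\|e'\|=O(\ell/\sqrt n).$$
By (H3), in all but $n/20$ coordinates the sum of the first two terms has magnitude at least $\theta\sqrt n/(2\tau^2)\ge\theta/\sqrt n$. Only $O(\ell^2)$ coordinates of $e'$ have magnitude greater than $\theta/(2\sqrt n)$. So $|K(A,i,b)|\ge n/3-n/20-o(n)\ge n/4$.

*Step 7: property (R2).* Fix $i\ne k$ and the rows other than row $k$. If they have no completion in $\mathcal G$, there is nothing to count. Otherwise fix one completion $A'\in\mathcal G$. Suppose that $b$ is counted in (R2) through a completion $A$. Then (12) and the upper bound on $|t_k|$ give
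$$|(b-a_i)\cdot x'|\le\varepsilon_0+O(\ell^3n^{-3/2}).$$
By (6), applied to $A'$, there are $\tilde O(2^nn^{-3/2})$ such vectors $b$. ∎

### 4.3 The Weighted Cardinality-based Semantics

Here changing one row has very little effect on the other degrees, so every argument occurring in a relation is a pivot. The main work lies in (R2), where the estimates depend on how much the weights vary.

**Proposition 7.** *The semantics $\sigma_{CB}$ is rigid with exponent $3$.*

*Proof.* Let $\bar w$ be the mean weight, and put
$$V=1+\|w-\bar w\mathbf 1\|,\qquad q_j=\frac{w_j}{1+d_j}-\frac{2\bar w}n.$$
Note that $1\le V\le1+\sqrt n$. Let $\mathcal G$ consist of the matrices with the following properties.

* **(C1)** The conclusions of (F1), and of Proposition 4 with $u=\mathbf 1$, hold.
* **(C2)** For every $k$, we have $|d_k-n/2|\le\ell\sqrt n$ and $|\sum_{j\ne k}E_{kj}q_j|\le\ell\|q\|$.

The numbers $q_j$ with $j\ne k$ are independent of row $k$. Hoeffding's inequality therefore shows that $\mathcal G$ has overwhelming probability.

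Let $A\in\mathcal G$. All its degrees are $\Theta(1/n)$, so
$$x_j=\frac{w_j}{1+d_j}+O(n^{-3})=\frac{2w_j}n+O(\ell n^{-3/2}).\tag{13}$$
If $\mu$ denotes the mean degree, then both $\|q\|$ and $\|x-\mu\mathbf 1\|$ are $O(\ell V/n)$.

*Step 1: subset sums.* Define $Q$ as in Proposition 4, with $z=x$ and $\mathcal B=\{b:|b|=d\}$ for any $d$. We first show that
$$Q(1/n)=\tilde O(n^{-1/2}/V).\tag{14}$$
If $V\le\ell^2$, this follows from $|\mathcal B|=O(2^n/\sqrt n)$.

Otherwise, (13) gives $n\|x-\mu\mathbf 1\|\ge2(V-1)-O(\ell)\ge V$. For a random collection of $\lfloor n/2\rfloor$ disjoint pairs $\{j,l\}$, the expectation of $\sum n^2(x_j-x_l)^2$ is at least $n^2\|x-\mu\mathbf 1\|^2$. Fix a collection for which this sum is at least $V^2$. Each summand is $O(1)$.

For a uniformly random $b\in\{0,1\}^n$, reveal $b_j+b_l$ on each pair, together with any unpaired bit. This determines $|b|$, which equals $d$ with probability $O(n^{-1/2})$. By Chernoff's inequality, the pairs with $b_j+b_l=1$ contribute at least $V^2/4$ to the sum above, except with probability $e^{-\Omega(V^2)}=n^{-\omega(1)}$. The choices within these pairs remain independent and uniform. By (F2), the conditional probability of $|b\cdot x-T|\le1/n$ is then $O(1/V)$ for every $T$. This proves (14).

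Next, the defining equation can be written as
$$w_j/x_j=1+\mu+d_j+\bigl(E(x-\mu\mathbf 1)\bigr)_j/d_j.$$
Hence $\|x-y(1+\mu)\|=O(n^{-3}\|E\|\,\|x-\mu\mathbf 1\|)=O(\ell Vn^{-7/2})$. Apply Proposition 4 with $\Delta=\ell^2Vn^{-7/2}$, and use (14). For every $d$ and every interval $J$ of length $\tilde O(Vn^{-4})$, we obtain
$$|\{b:|b|=d,\ b\cdot x\in J\}|=\tilde O(2^nn^{-7/2}).\tag{15}$$

*Step 2: property (R1).* Let $A'\sim_kA$ and $h=x'-x$. For $j\ne k$,
$$|h_j|=\frac{x_jx_j'}{w_jd_j}\,|(Ah)_j|=O(n^{-3}\|h\|_1).$$
Summing gives $\sum_{j\ne k}|h_j|=O(n^{-2}|h_k|)$. Thus, for every $v\in\{-1,0,1\}^n$ with $v_k\ne0$,
$$|v\cdot h|=(1+o(1))|h_k|.\tag{16}$$
If $d_k'=d_k$, the equations for argument $k$ also give
$$|(a_k'-a_k)\cdot x|=\Bigl|\frac{d_kw_kh_k}{x_kx_k'}+a_k'\cdot h\Bigr|=\Theta(n^3|h_k|).\tag{17}$$

Suppose that $v_k\ne0$ and $|v\cdot x|,|v\cdot x'|\le\varepsilon\le n^{-5}$. By (16), $|h_k|\le3\varepsilon$. Hence $|w_k/x_k'-w_k/x_k|=O(n^{-3})$, and (1) forces $d_k'=d_k$. By (17), $k$ is a pivot of $v$ once $L$ is a sufficiently large constant multiple of $n^3$.

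For $b\in F_i(A,\varepsilon_0)\setminus\{a_i\}$ and $v=b-a_i$, put $K(A,i,b)=\{k\ne i:v_k\ne0\}$. Since $|b|=|a_i|$, the vector $v$ has at least two nonzero entries, so this set is nonempty. If $v$ is balanced, the set has at least $n/3-1\ge n/4$ elements.

*Step 3: property (R2).* Fix $i\ne k$ and the rows other than row $k$. Their completions in $\mathcal G$ have $O(\ell\sqrt n)$ possible values of $d_k$. Choose one representative completion for each value.

Suppose that $b$ is counted in (R2) through $A$, and let $A'$ be the representative with $d_k'=d_k$. These two matrices have the same vector $q$, and $(a_k'-a_k)\cdot\mathbf 1=0$. By (13), and by (C2) for both matrices,
$$|(a_k'-a_k)\cdot x|\le|(a_k'-a_k)\cdot q|+O(n^{-2})=O(\ell^2V/n).$$
Equations (16) and (17) now give $|(b-a_i)\cdot x'|=\tilde O(Vn^{-4})$. Also $|b|=d_i$. By (15), each representative accounts for $\tilde O(2^nn^{-7/2})$ vectors $b$. The total is $\tilde O(2^nn^{-3})$, as required. ∎

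Propositions 3, 6 and 7 together prove Theorem 1.

## 5 Discussion and Future Work

Taking $\beta=3$ in Theorem 1 bounds how often exact degrees are ambiguous. For any $w\in[c,1]^n$, the fraction of attack relations that share their degree vector with another relation is $\tilde O(n^{-1/2})$ under $\sigma_{HC}$ and $\tilde O(n^{-2})$ under $\sigma_{CB}$. Each of these semantics therefore produces $(1-o(1))2^{n^2}$ distinct degree vectors, whereas $\sigma_{MB}$ produces at most $(n+1)^n$.

When all weights are equal, relabelling the arguments simply permutes the degrees. In particular, almost every unweighted attack relation on $n$ labelled arguments is determined up to isomorphism by the multiset of its h-categoriser degrees.

Our results are asymptotic and use the uniform distribution, under which attack relations are dense. They do not cover sparse or symmetric random relations, or weights that tend to zero. The proof also gives no efficient method of recovery. Lattice reduction solves random subset-sum instances with sufficiently many bits [8], and it would be interesting to know whether it recovers almost every unweighted framework from polynomially many bits per degree. That would require control of linear relations with much larger coefficients than those considered here.

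The closest earlier work is that of Oren and Yun [11]. The decomposition of attack inference into one subset-sum instance per argument is theirs. So is the observation that attackers can be exchanged when their degrees have the same sum and, for $\sigma_{CB}$, their number is unchanged. Our candidates are an approximate version of these exchanges, and Theorem 1 shows that almost every attack relation admits none. They also observe that max-based solutions are typically not unique, which Proposition 5 quantifies. Other work on inverse problems seeks weights [12] or frameworks [14] that realise a given ranking. We know of no earlier result on the precision needed to identify attacks from a single degree vector.

Outside argumentation, a transition near $n$ bits is known for partition and subset-sum problems with independent random coefficients [3, 9]. Those results do not apply here, since our coefficients are determined by the subsets being sought. All-or-nothing transitions have been established for sparse regression by Reeves, Xu and Zadik [13], and for noiseless discrete channels by Niles-Weed and Zadik [10]. We take the term from this literature, in which the measurements are drawn independently of the signal.

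Two of our tools are also borrowed. Conditioning on all but one row is standard in the study of random 0/1 matrices and goes back to Komlós [7]. Proposition 4 combines the Fourier approach to concentration functions, as in Halász [6], with resampling of blocks in the spirit of Costello, Tao and Vu [4]. The step that we believe to be new is Proposition 2, which bounds the ambiguity of one row in terms of the ambiguity of the others at a coarser precision.

## 6 Conclusions

We have determined how much acceptability degrees reveal about a uniformly random attack relation when the initial weights are bounded away from zero. For the weighted h-categoriser and card-based semantics, recovery changes from chance-level accuracy to exact identification at $n$ bits per degree. For the weighted max-based semantics, accuracy remains asymptotically at chance level even with exact degrees. In this model, the two semantics for which attack inference is NP-complete are also the two for which its solution identifies the original framework.
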